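# Multi-User Reinforcement Learning with Low Rank Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study collaborative reinforcement learning when each of $N$ users has its own transition probabilities and noisy rewards, and is available for only $T$ episodes of length $H$. The only link between users is that these quantities form matrices of rank $r$ across the population. We give an algorithm with total regret $N\cdot\tilde O(rH^{3/2}\sqrt T+r^4H^4)$, plus a term that is independent of $N$ and polynomial in the other parameters. The leading term is the minimax rate for a learner that is told the low rank basis. It depends only logarithmically on the numbers of states and actions, and it applies even when no user stays long enough to be learned alone. We need no incoherence, diversity, separation or reachability condition, and no generative model. The result extends to large state spaces with bounded coverability, given a finite class of candidate bases. We also show that if low rank is replaced by a short nonlinear description of each user, exponentially many users can be necessary. The guarantees are statistical: the algorithm is not computationally efficient, and the additive polynomial has high degree.

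## 1 Introduction

Collaborative filtering serves each user well after seeing very little of that user, because the users share a low rank structure. Nagaraj et al. (2023) carried this idea to reinforcement learning (RL). In their model all users have the same transitions, and the deterministic rewards form a low rank matrix. Under an incoherence assumption, the number of trajectories per user is polylogarithmic in the size of the state space.

Their method depends on the common transitions. It pools all trajectories to learn one model, and uses that model to steer users to the entries needed for matrix completion. We ask whether the benefit of collaboration survives when the dynamics are personal too.

**Motivation.** Two viewers change their interests differently after the same video, and two patients respond differently to the same treatment. Nagaraj et al. suggest grouping such users by side information. Without side information, the natural model is that transitions, like rewards, have low rank across users. Each user is then a linear mixture MDP over an unknown basis. This basis must be learned from users who each visit a tiny part of the state space, and whose unknown parameters determine which part that is.

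**Our Contributions.**

a) **Known-Basis Regret Without the Basis:** With polynomially many users, the average regret is $\tilde O(rH^{3/2}\sqrt T+r^4H^4)$ under the low rank assumption alone (Theorem 5.1). To our knowledge, this is the first guarantee for user-specific low rank dynamics in which neither the average regret nor the number of episodes needed from any one user is polynomial in the size of the MDP.

b) **Function Approximation:** The same bound holds for any finite class of bases, with coverability in place of the size of the state space (Theorem 5.3).

c) **Testing a Basis From Short Interactions:** We give a statistic that detects a wrong basis even when its errors lie in a region that a typical user never visits (Section 7). We also construct user-specific policies that reach such regions (Section 6).

d) **A Lower Bound Without Linearity:** Some populations have regret $O(\sqrt T)$ when their shared structure is known, but linear regret when it is unknown, unless $N\ge 2^{\Omega(\sqrt T)}$ (Theorem 5.5).

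### 1.1 Related Works

**Related Settings:** Guo and Moothedath (2026) continue the study of low rank rewards, and Woo et al. (2026) consider personal rewards with common dynamics. Agarwal et al. (2021) propose low rank dynamics across agents for offline RL.

For online RL with a shared rank $r$ representation of $d$-dimensional features, Hu et al. (2021) obtain regret $\tilde O(HN\sqrt{drT}+Hd\sqrt{rNT})$; see also Pacchiano et al. (2022). Their cost per user remains polynomial in $d$ however large $N$ is, and $d=|\mathcal S||\mathcal A|$ for a tabular MDP. Duong et al. (2024, 2026) remove $d$ from the leading per-task term for linear bandits, where there are no dynamics to learn.

Other work makes new tasks cheap after the training tasks have been solved individually (Brunskill and Li, 2013; Agarwal et al., 2023; Ye et al., 2023), or when the task models are given (Mutti and Tamar, 2024). Our limit of $T$ episodes applies to the training users as well.

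With a known basis, the minimax regret of linear mixture MDPs is $\tilde\Theta(rH^{3/2}\sqrt T)$ for large $T$ (Zhou et al., 2021). This is our benchmark.

**Techniques:** Multiplying estimates from two independent samples of one task is a known way to remove noise bias (Kong et al., 2020; Niu et al., 2024). We apply it to regression residuals under unknown, user-dependent sampling laws. Our confidence sets use bounded substitutes for likelihood ratios, following Baraud et al. (2017) and Suresh (2021). We also use the coverability potential of Xie et al. (2023), the eluder argument of Russo and Van Roy (2013), barycentric spanners (Awerbuch and Kleinberg, 2008), and the total variance argument of Azar et al. (2017). We prove the versions that we need.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $f_+=\max(f,0)$. The letter $c$ denotes a universal constant, and $f\lesssim g$ means $f\le cg$. For distributions $p,q$, let
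$$\Delta(p,q)=\sum_y\frac{(p(y)-q(y))^2}{p(y)+q(y)},$$
with the convention $0/0=0$. Ties are broken in a fixed way.

## 2 Problem Setting

There are $N$ users, each with an episodic MDP. The algorithm repeatedly picks a user and a policy and observes one trajectory. It chooses the order of the users, as in Nagaraj et al. (2023), but every user is played exactly $T\ge3$ times. If $\pi_{u,t}$ is the $t$-th policy played for user $u$, the regret is
$$\mathrm{Reg}=\sum_{u=1}^N\sum_{t=1}^T\big(V_u^*-V_u^{\pi_{u,t}}\big).$$

**Tabular MDP Setting.** The users share finite sets $\mathcal S,\mathcal A$ and a horizon $H$. User $u$ has an initial law $P_{u,0}$, transitions $P_{u,h}(s'|s,a)$, and rewards in $[0,1]$ with means $R_{u,h}(s,a)$. Given the current state and action, the reward and the next state are independent of each other and of the past.

**Assumption (Tab) 2.1.** For every $h$, the matrices $(P_{u,0}(s))$, $(P_{u,h}(s'|s,a))$ and $(R_{u,h}(s,a))$, with rows indexed by $u$, have rank at most $r$.

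**General Setting.** There are disjoint finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$ and finite action sets $\mathcal A_h$, of any size. Put $\mathcal X_h=\mathcal S_h\times\mathcal A_h$ and $\mathcal X=\bigcup_{h\le H}\mathcal X_h$. The reward $R:\mathcal X\to[0,1]$ is known. A user is a kernel $P$ that assigns to each $x\in\mathcal X_h$ a distribution $P(x)$ on $\mathcal S_{h+1}$. Unknown rewards and initial laws can be absorbed into $P$, as in Appendix C.

Let $d^\pi(x)$ be the probability that policy $\pi$ visits $x$, and put $d^\pi(E)=\sum_{x\in E}d^\pi(x)$. Maxima over policies range over deterministic Markov policies.

A *basis* $B$ assigns to each $x\in\mathcal X_h$ a matrix $B(x)$ whose $r$ columns are distributions on $\mathcal S_{h+1}$. We are given a finite class $\mathcal B$ of bases and numbers $b,C\ge1$.

**Assumption (Gen) 2.2.** There is $B^*\in\mathcal B$ such that every user has vectors $w_1^*,\dots,w_H^*\in\mathbb R^r$, of norm at most $b$, with $P(x)=B^*(x)w_h^*$ for all $x\in\mathcal X_h$.

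**Assumption (Gen) 2.3.** For every user and every $h$, $\sum_{x\in\mathcal X_h}\max_\pi d^\pi(x)\le C$.

The second assumption is coverability (Xie et al., 2023). It always holds with $C=\max_h|\mathcal X_h|$. Different users may reach entirely different states.

## 3 Connection to Latent MDPs

The interaction with a random user is one long episode of a latent MDP, whose hidden context is the user's coefficients. Latent MDPs can require a number of samples exponential in the number of contexts (Kwon et al., 2021), and our contexts may form a continuum. Two obstacles must be overcome.

First, a wrong basis may agree with the truth on a user's whole history and be wrong on a region that the optimal policy visits. A user may have only a small chance $\alpha$ of entering that region. A test that needs $r$ visits by the same user then needs about $\alpha^{-r}$ users. Our test needs two visits. Up to a negligible error, its mean is zero for the true basis and nonnegative for every user under any other basis. Hence the errors of different users cannot cancel.

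Second, the test must reach the region in question. A user's model is only ever known to accuracy about $T^{-1/2}$, which can be much larger than $\alpha$. Exploration planned in an estimated model may therefore miss the region entirely. We plan in a pointwise lower bound on the model, which guarantees even very small visitation probabilities.

## 4 The Algorithm

Set $Z=\lceil100\,rHTCb\rceil$, $n=\lfloor T/3\rfloor$, and
$$J=Z^2,\quad K=Z^5,\quad \ell=Z^{10},\quad \kappa=Z^{-5},\quad \tau=Z^{-62},\quad\lambda=Z^{-128}.$$
Let $N_1=\lceil Z^{390}\log(2|\mathcal B|)\rceil$ and $\beta=c_0r\log Z$, where $c_0$ is a large enough universal constant.

### 4.1 Confidence Sets

A *history* consists of the policies and trajectories of a user's first $t-1$ episodes, where $t\le n$. Fix a history, a basis $B$ and a layer $h$. Let $(x_i,y_i)_{i<t}$ be the transitions observed at that layer. Define the grid
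$$W=\{w\in(\kappa/r)\mathbb Z^r:\|w\|\le\lambda^{-1/2}\},\qquad \log|W|\lesssim r\log Z .$$

If $B(x)w$ is within $\ell_1$ distance $2\kappa$ of a distribution on $\mathcal S_{h+1}$, call $w$ *proper at $x$* and let $p_w(x)$ be a nearest such distribution. Otherwise let $p_w(x)$ be the point mass at a dummy outcome $\bot$. Put
$$\rho(w,w')=\sum_{i<t}\frac{p_{w'}(y_i|x_i)-p_w(y_i|x_i)}{p_{w'}(y_i|x_i)+p_w(y_i|x_i)},\qquad W_t=\Big\{w\in W:\max_{w'\in W}\rho(w,w')\le\beta\Big\}.$$
For $x\in\mathcal X_h$, the confidence set and its diameter are
$$\mathcal C^B(x)=\{p_w(x):w\in W_t\text{ proper at }x\},\qquad D^B(x)=\max_{q,q'\in\mathcal C^B(x)}\Delta(q,q').$$
The empty set has diameter $0$. We call $B$ *valid at $x$* if some $q\in\mathcal C^B(x)$ has $\|q-P(x)\|_1\le4\kappa$.

A *list* is a nonempty set $\Lambda\subseteq\mathcal B$. We write $D^\Lambda=\min_{B\in\Lambda}D^B$ and $D^*=D^{B^*}$. From a list and a history, Section 6 computes an optimistic policy $\pi^0(\Lambda)$ and exploratory policies $\pi^1(\Lambda),\dots,\pi^J(\Lambda)$.

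### 4.2 The Phases

We build *rules* $1,\dots,n$ in order, where rule $t$ chooses the policy for a user's $t$-th episode. To build rule $t$, let $\Lambda_{t,1}$ be any singleton list, and run Phases 1 to 3 for $k=2,\dots,K$.

**Phase 1: Collecting Histories.** Draw $N_1$ new users and run rules $1,\dots,t-1$ on each.

**Phase 2: Replays and Probes.** For each of these users, do the following twice, independently. Run the $t-1$ policies of the user's history again (a *replay*). Then run one policy drawn uniformly from $\pi^j(\Lambda_{t,i})$, $i<k$, $0\le j\le J$ (a *probe*). These policies are computed from the history alone.

**Phase 3: Selecting Bases.** Compute a list $\Lambda_{t,k}$ from these data as in Section 7.

Rule $t$ draws $k$ uniformly from $\{1,\dots,K\}$ and plays $\pi^0(\Lambda_{t,k})$.

**Phase 4: Serving the Other Users.** For every remaining user, run rules $1,\dots,n$, restarting with an empty history every $n$ episodes.

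Training uses $N_0=n(K-1)N_1\le Z^{400}\log(2|\mathcal B|)$ users, each for at most $3n-1<T$ episodes. Their remaining episodes are played arbitrarily.

## 5 Main Results

### 5.1 Tabular MDP

**Theorem 5.1.** *Suppose Assumption (Tab) 2.1 holds, and let $\iota=\log(r|\mathcal S||\mathcal A|HT)$. There is an algorithm such that, for every $N$,*
$$\mathbb E\,\mathrm{Reg}\le cN\Big(rH^{3/2}\sqrt{T\iota^3}+r^4H^4\iota^3\Big)+\big(r|\mathcal S||\mathcal A|HT\big)^c .$$

**Remark 5.2.** Return to each user one of its $T$ policies, chosen uniformly. With polynomially many users, the average suboptimality is at most $\epsilon$ after $\tilde O(r^2H^3/\epsilon^2+r^4H^4/\epsilon)$ episodes per user. This includes populations made of $r$ arbitrary MDPs, with no separation between them.

If users are drawn independently from a hard prior over a known basis, the data of other users is useless. The lower bound of Zhou et al. (2021) therefore applies to the average regret for every $N$. For fixed $r\ge4$ and large $T$, our leading term is optimal up to logarithms. Its power of $r$ also agrees with their bound, but their instances have exponentially many actions in $r$, so $\iota$ is not negligible there.

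Averaging over users cannot be avoided. Suppose all rewards vanish except at one action of one user. The reward matrix has rank one, yet that user needs $\Omega(|\mathcal A|)$ episodes.

### 5.2 General and Linear MDPs

Put $\mathcal R=rH^{3/2}\sqrt{T\log^3Z}+r^4H^4\log^3Z$.

**Theorem 5.3.** *Suppose Assumptions (Gen) 2.2 and 2.3 hold.*

*(a) If users are drawn independently from any distribution, the rules learned from $N_0$ users have expected regret at most $c\mathcal R$ over the $T$ episodes of a new user. The expectation includes the training data.*

*(b) For any $N$ fixed users, there is an algorithm with $\mathbb E\,\mathrm{Reg}\le cN\mathcal R+2N_0^2TH$.*

The cost per user depends neither on the number of states nor on $|\mathcal B|$, and depends on $C$ only through its logarithm.

**Corollary 5.4.** *Suppose Assumption (Gen) 2.2 holds and every user is a linear MDP of dimension $d$. The embeddings may be unknown and may differ between users. Then Theorem 5.3 holds with $C=d\max_h|\mathcal A_h|$.*

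### 5.3 Beyond Low Rank

One might expect Theorem 5.3 to follow merely because each user has few parameters and is easy to learn given the shared structure. The next result rules this out.

**Theorem 5.5.** *Let $T\ge256$ be a power of two. There are classes $(\mathcal M_\phi)_{\phi\in\Phi}$ of MDPs with $H=3$, $C=2T^2$, $\log_2|\Phi|\le2T$ and $\log_2|\mathcal M_\phi|\le2\sqrt T$ such that:*

*(a) Given $\phi$, one can achieve expected regret at most $2\sqrt T$ on every user in $\mathcal M_\phi$.*

*(b) For every algorithm and every $N\le2^{\sqrt T}/(8T)$, there are $\phi$ and $N$ users in $\mathcal M_\phi$ with $\mathbb E\,\mathrm{Reg}\ge NT/4$.*

## 6 Obtaining Policies From a List of Bases

Fix a history and a list $\Lambda$. At each $x$, select the basis in $\Lambda$ with the smallest diameter. Call its confidence set $\mathcal C(x)$ and its diameter $D(x)=D^\Lambda(x)$.

**The optimistic policy.** Set $V=0$ on $\mathcal S_{H+1}$, and define backwards $V(s)=\max_aQ(s,a)$ with
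$$Q(x)=\min\Big\{H,\ R(x)+\max_{q\in\mathcal C(x)}\langle q,V\rangle+15r^2H^3D(x)\Big\}.$$
If $\mathcal C(x)$ is empty, set $Q(x)=H$. The policy $\pi^0$ is greedy for $Q$.

**The lower kernel.** If $\mathcal C(x)$ is empty, set $L(x)=0$. Otherwise consider the vectors $w\in W_t$ that are proper at $x$ for the selected basis. By Fact A.1(c), we can choose $w_0,\dots,w_r$ among them so that every $w-w_0$ is a combination of the $w_j-w_0$ with coefficients in $[-1,1]$. Put
$$q_j=p_{w_j}(x),\qquad\sigma=\sum_{j=1}^r|q_j-q_0|.$$
Call $y$ *stable* if $\sigma(y)\le q_0(y)/(2H)$, and define
$$L(y|x)=\Big(1-\frac1{2H}\Big)q_0(y)\,\mathbf 1\{y\text{ stable}\}.$$
Let $d_L^\pi$ be the visitation measure of $\pi$ under this substochastic kernel.

**The exploratory policies.** Start from $m_0=0$. For $j=1,\dots,J$, let $\pi^j$ maximize $\|(d_L^\pi-m_{j-1})_+\|_1$, and set $m_j=\max(m_{j-1},d_L^{\pi^j})$ pointwise on $\mathcal X$.

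The analysis uses the *exceptional set*, which depends on the user and the history:
$$\mathcal E(\Lambda)=\{x:\text{some }B\in\Lambda\text{ is not valid at }x,\ \text{ or }\ D^\Lambda(x)>D^*(x)+1/n\}.$$
The next theorem shows that it is enough to control this set along the $J+1$ policies that we can compute.

**Theorem 6.1.** *For any user, history and list, let*
$$\zeta=\sum_{j=0}^Jd^{\pi^j}(\mathcal E(\Lambda)),\qquad\Omega=\sum_xd^{\pi^0}(x)\big(D^*(x)+1/n\big).$$
*Then $V^*-V^{\pi^0}\lesssim H\sqrt\Omega+r^2H^3\Omega+H^2\zeta+1/n$.*

## 7 Testing Bases With Two Replays

### 7.1 The Statistic

Fix a training user, a layer $h$, a candidate basis $B$ and a challenger $B'$. Let $u(x,y)\in\mathbb R^{2r}$ be row $y$ of $U(x)=[B(x)\ B'(x)]$. Define
$$z(x,y)=\frac{u(x,y)}{\|u(x,y)\|_1},\qquad F(x)=\sum_y\frac{u(x,y)u(x,y)^\top}{\|u(x,y)\|_1}.$$

At layer $h$, let $x_i$ be the inputs in the history. For $a=1,2$, let $(x_i^a,y_i^a)_{i<t}$ be the transitions of replay $a$, and let $(x^a,y^a)$ be the transition of probe $a$. Put
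$$G_a=\lambda I+\sum_{i<t}F(x_i^a),\qquad \mathcal I=\{i<t:F(x_i)\preceq G_1\text{ and }F(x_i)\preceq G_2\},\qquad A=\sum_{i\in\mathcal I}F(x_i).$$
Thus $\mathcal I$ indexes the inputs of the history that both replays cover. Define the positive semidefinite matrix $M(x)$ by
$$v^\top M(x)v=\min_{w\in\mathbb R^r}\Big\{\big(v-(w,0)\big)^\top\big(A+F(x)\big)\big(v-(w,0)\big)+\lambda\|w\|^2\Big\}.\tag{1}$$
This measures how well the candidate can reproduce the kernel $Uv$ at those inputs and at $x$ simultaneously. The statistic is
$$Y_h(B,B')=\langle\xi_1,\xi_2\rangle,\qquad \xi_a=M(x^a)\big(G_a+F(x^a)\big)^{-1}\Big(z(x^a,y^a)+\sum_{i<t}z(x_i^a,y_i^a)\Big).$$

### 7.2 The List

*Accept* $B$ if the average of $Y_h(B,B')$ over the $N_1$ users is at most $2\tau$ for all $h$ and all $B'\in\mathcal B$.

An accepted basis may still have uselessly wide confidence sets, so we keep several. Let $\hat\Psi(\Lambda)$ be the average, over the users, of the sum of $D^\Lambda$ along the first probe trajectory, with $D^\emptyset=2$. Starting from the empty set, add $\ell$ times the accepted basis that decreases $\hat\Psi$ most. If no basis is accepted, return any singleton.

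**Theorem 7.1.** *Fix $t$, $k\ge2$ and all earlier training data. With probability at least $1-Z^{-7}$, Phase 3 returns a list $\Lambda$ with*
$$\mathbb E\,d^\pi(\mathcal E(\Lambda))\le Z^{-9}.$$
*The expectation is over a new user, its history under rules $1,\dots,t-1$, and a probe policy $\pi$ drawn as in Phase 2.*

## 8 Discussion

Low rank structure across users suffices for collaborative exploration, even when no two users share a transition kernel and none can be learned alone.

Several questions remain. The exponents in $N_0$ were chosen to keep the proofs short, and the right number of users is unknown. In particular, we do not know whether it must grow polynomially with $T$. Our algorithm also searches over $\mathcal B$ and chooses the order of the users. In their narrower tabular model, Nagaraj et al. (2023) obtain polynomial running time and a guarantee for every user. It is open whether polynomial time is possible with user-specific dynamics.

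## References

- Agarwal, Alomar, Alumootil, Shah, Shen, Xu, Yang. PerSim: Data-efficient offline reinforcement learning with heterogeneous agents via personalized simulators. NeurIPS, 2021.
- Agarwal, Song, Sun, Wang, Wang, Zhang. Provable benefits of representational transfer in reinforcement learning. COLT, 2023.
- Awerbuch, Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- Azar, Osband, Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- Baraud, Birgé, Sart. A new method for estimation and model selection: ρ-estimation. Inventiones Mathematicae, 2017.
- Brunskill, Li. Sample complexity of multi-task reinforcement learning. UAI, 2013.
- Duong, Wang, Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024.
- Duong, Wang, Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
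- Guo, Moothedath. Provable multi-task reinforcement learning: A representation learning framework with low rank rewards. arXiv:2604.03891, 2026.
- Hu, Chen, Jin, Li, Wang. Near-optimal representation learning for linear bandits and linear RL. ICML, 2021.
- Kong, Somani, Song, Kakade, Oh. Meta-learning for mixed linear regression. ICML, 2020.
- Kwon, Efroni, Caramanis, Mannor. RL for latent MDPs: Regret guarantees and a lower bound. NeurIPS, 2021.
- Mutti, Tamar. Test-time regret minimization in meta reinforcement learning. ICML, 2024.
- Nagaraj, Kowshik, Agarwal, Netrapalli, Jain. Multi-user reinforcement learning with low rank rewards. ICML, 2023. arXiv:2210.05355.
- Niu, Su, Xu, Yang. Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919, 2024.
- Pacchiano, Nachum, Tripuraneni, Bartlett. Joint representation training in sequential tasks with shared structure. arXiv:2206.12441, 2022.
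- Russo, Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- Suresh. Robust hypothesis testing and distribution estimation in Hellinger distance. AISTATS, 2021.
- Woo, Joshi, Chi. Exploration via exploitation: The blessing of reward diversity in personalized federated RL. arXiv:2611.12964, 2026.
- Xie, Foster, Bai, Jiang, Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- Ye, Chen, Wang, Du. On the power of pre-training for generalization in RL: Provable benefits and hardness. ICML, 2023.
- Zhou, Gu, Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

## Appendix A: Properties of the Confidence Sets

**Fact A.1.** *Let $p,p',q$ be distributions and let $f$ be a function.*

*(a) $\Delta(p,q)\le\|p-q\|_1$ and $\Delta(p,q)\le4\Delta(p,p')+4\Delta(p',q)$.*

*(b) $\langle q-p,f\rangle^2\le\Delta(p,q)\big(4\langle p,f^2\rangle+2\|f\|_\infty^2\Delta(p,q)\big)$.*

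*(c) A nonempty finite set of vectors spanning at most $r$ dimensions contains $r$ vectors, possibly repeated, that represent every member with coefficients in $[-1,1]$.*

*Proof.* The first bound in (a) holds termwise. The second follows from the triangle inequality and $\|\sqrt p-\sqrt q\|^2\le\Delta(p,q)\le2\|\sqrt p-\sqrt q\|^2$.

For (b), Cauchy–Schwarz gives $\langle q-p,f\rangle^2\le\Delta(p,q)\langle p+q,f^2\rangle$. Now use the pointwise bound $p+q\le4p+2(q-p)^2/(p+q)$. It is clear if $q\le3p$, and otherwise its last term is at least $q-p$.

For (c), choose a basis of the span with maximal volume and apply Cramer's rule. ∎

**Lemma A.2.** *Fix a user, $B$, $h$ and $t$, and let the history be generated adaptively. With probability at least $1-\lambda$, all $w,w'\in W$ satisfy*
$$\rho(w,w')\le-\frac14\sum_{i<t}\Delta(p_w(x_i),p_{w'}(x_i))+2\sum_{i<t}\|P(x_i)-p_w(x_i)\|_1+4\log\frac{|W|^2}\lambda .$$

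*Proof.* At a given input write $p=p_w$, $q=p_{w'}$ and $g=(q-p)/(q+p)\in[-1,1]$. Since $\langle p+q,g\rangle=0$ and $\langle q-p,g\rangle=\Delta(p,q)$, we have $\langle p,g\rangle=-\Delta(p,q)/2$. Also $\langle p,g^2\rangle\le\Delta(p,q)$. Using $e^s\le1+s+s^2$ for $|s|\le1$,
$$\langle P,e^{g/4}\rangle\le1-\tfrac1{16}\Delta(p,q)+\tfrac12\|P-p\|_1 .$$
Hence $\exp\big(\frac14\rho+\frac1{16}\sum_i\Delta-\frac12\sum_i\|P-p_w\|_1\big)$ is a supermartingale in $t$. Apply Markov's inequality and a union bound. ∎

**Lemma A.3.** *Play any adaptive strategy on a user for $n$ episodes. Let $x_{t,h}$ be the inputs visited, and let $D_t^*$ be computed from the first $t-1$ episodes. Then*
$$\mathbb E\sum_{t\le n}\sum_{h\le H}D_t^*(x_{t,h})\lesssim Hr^2\log^3Z .$$

*Proof.* Assume the event of Lemma A.2 for $B^*$ and all $t,h$. Its complement contributes at most $2n^2H^2\lambda\le1$. Fix $h$ and write $x_t=x_{t,h}$.

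Round $w_h^*$ toward zero to get $w^\circ\in W$ with $\|w^\circ-w_h^*\|_1\le\kappa$. Then $w^\circ$ is proper everywhere, and $p^\circ=p_{w^\circ}$ is within $2\kappa$ of $P$. For $w\in W_t$ we have $\rho(w^\circ,w)=-\rho(w,w^\circ)\ge-\beta$. Lemma A.2 therefore gives
$$\sum_{i<t}\Delta(p_w(x_i),p^\circ(x_i))\le8\beta.\tag{2}$$

Ignore the times at which the confidence set at $x_t$ is empty. At the other times, let $w_t$ maximize $\Delta(p_w(x_t),p^\circ(x_t))$ over $w\in W_t$ proper at $x_t$, and call the maximum $\Delta_t$. By Fact A.1(a), $D_t^*(x_t)\le8\Delta_t$.

Fix a dyadic $a\in[1/(2n),1]$. We place the times with $\Delta_t\in(a,2a]$, in order, into $\lfloor8\beta/a\rfloor+1$ buckets. By (2), we can always put $t$ in a bucket whose earlier members $i$ satisfy
$$\sum_i\Delta(p_{w_t}(x_i),p^\circ(x_i))\le a.$$
In particular $w_t$ is proper at these $x_i$, since otherwise a term would equal $2$.

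We claim that each bucket has $O(r\log Z)$ members. For each member $i$, define
$$g_i=\frac{p_{w_i}(x_i)-p^\circ(x_i)}{p_{w_i}(x_i)+p^\circ(x_i)},\qquad\psi_i=B^*(x_i)^\top g_i\in[-1,1]^r,\qquad\theta_i=w_i-w^\circ .$$
We have $\langle p^\circ(x_i),g_i^2\rangle\le2a$. For a member $t$, with sums running over the earlier members, Fact A.1(b) gives
$$\sum_i\langle p_{w_t}(x_i)-p^\circ(x_i),g_i\rangle^2\le10a^2.$$
The same inner product at $i=t$ equals $\Delta_t>a$. By properness, each of these inner products is within $4\kappa$ of $\langle\theta_t,\psi_i\rangle$. Therefore
$$\sum_i\langle\theta_t,\psi_i\rangle^2\le21a^2,\qquad\langle\theta_t,\psi_t\rangle\ge a/2 .$$

Put $\Sigma_t=(a^2\lambda/4)I+\sum_i\psi_i\psi_i^\top$. Since $\|\theta_t\|^2\le4/\lambda$, we have $\theta_t^\top\Sigma_t\theta_t\le22a^2$. Cauchy–Schwarz gives $\psi_t^\top\Sigma_t^{-1}\psi_t\ge1/88$. Each member thus multiplies the determinant by at least $89/88$. The total growth is at most $(1+4n/(a^2\lambda))^r$, which proves the claim.

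Each scale contributes $O(\beta r\log Z)$ to $\sum_t\Delta_t$, and there are $O(\log Z)$ scales. Times with $\Delta_t\le1/n$ contribute at most $1$. Summing over $h$ finishes the proof. ∎

## Appendix B: Analysis - General MDPs

**Proof of Theorem 5.3.** (a) The conclusion of Theorem 7.1 holds in all stages with probability at least $1-nKZ^{-7}\ge1-1/Z$. Failure adds at most $TH/Z\le1$ to the expected regret. Fix training data for which every stage succeeds.

Fix $t$, and consider a new user with its history. Write
$$\mathcal E_k=\mathcal E(\Lambda_{t,k}),\qquad\nu_k=\frac1{J+1}\sum_{j=0}^Jd^{\pi^j(\Lambda_{t,k})}.$$
Theorem 7.1 gives $\mathbb E\sum_{i<k}\nu_i(\mathcal E_k)\le KZ^{-9}$. With the empty maximum equal to zero, we have pointwise
$$\nu_k\le\Big(\max_{i\le k}\nu_i-\max_{i<k}\nu_i\Big)+\sum_{i<k}\nu_i .$$
The bracketed terms are nonnegative and telescope to $\max_k\nu_k$, which has mass at most $HC$ by Assumption 2.3. Hence
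$$\frac1K\sum_k\mathbb E\,\nu_k(\mathcal E_k)\le\frac{HC}K+KZ^{-9}\le2Z^{-4}.$$

Let $\zeta_t,\Omega_t$ be the quantities in Theorem 6.1 for the list that rule $t$ draws. We have shown that $\mathbb E\zeta_t\le2(J+1)Z^{-4}\le4Z^{-2}$. Lemma A.3 gives $\sum_t\mathbb E\Omega_t\lesssim Hr^2\log^3Z$. By Theorem 6.1 and Cauchy–Schwarz, the expected regret of $n$ episodes is at most a constant times
$$H\sqrt{n\sum_t\mathbb E\Omega_t}+r^2H^3\sum_t\mathbb E\Omega_t+nH^2Z^{-2}+1\lesssim\mathcal R .$$
At most five such blocks cover $T$ episodes.

(b) Apply (a) to the uniform distribution on the $N$ users, drawing all $N_0$ training users in advance. If some user is drawn twice, play arbitrarily. This has probability at most $N_0^2/N$, so it costs at most $N_0^2TH$ in expectation.

Otherwise the run coincides with the one analyzed in (a), and the training users cost at most $N_0TH$. Regrets are nonnegative, so the other users cost at most what the learned rules would cost on all $N$ users. The expectation of that quantity is at most $cN\mathcal R$. ∎

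**Proof of Corollary 5.4.** For a fixed user and layer, the state distributions of all policies lie in a space of dimension at most $d$. By Fact A.1(c), they are all bounded pointwise by the sum of $d$ of them. Summing over states and actions gives Assumption 2.3. ∎

## Appendix C: Analysis - Tabular MDPs

**Proof of Theorem 5.1.** *Absorbing rewards and initial laws.* Add a first layer with one state and one action, which leads to the initial state. Round each observed reward at random to a bit $o$ with the same mean, and split each step into
$$(s,a)\to(s,a,o)\to s'.$$
The middle state has a single action and the known reward $o$. All other rewards are zero. This preserves policies and their values.

The new MDP has horizon $H'=2H+1$. Each layer has at most $m=2|\mathcal S||\mathcal A|$ states and at most $m$ state-action pairs, so we may take $C=m$. At each layer the users' kernels span at most $r'=r+1$ dimensions.

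*Choosing a finite class.* By Fact A.1(c), at each layer there are $r'$ users whose kernels represent all the others with coefficients in $[-1,1]$. The coefficients sum to one, because all the kernels are stochastic. Take $b=\sqrt{r'}$, and define $Z$ from $r',H',T,C,b$.

Let $\gamma=Z^{-500}$ and $G=\lceil r'm/\gamma\rceil$. Let $\mathcal B$ consist of all bases whose entries are multiples of $1/G$. Then $\log|\mathcal B|\le r'H'm^2\log(G+1)$.

Mix each column of the basis above with the uniform distribution, giving the latter weight $\gamma$. Round it to a distribution on the grid, changing each entry by at most $1/G$. This yields $B^*\in\mathcal B$. Define $\tilde P_u$ from $B^*$ using the original coefficients of user $u$.

The entries of $\tilde P_u(x)$ sum to one and lie within $\gamma/m$ of those of $(1-\gamma)P_u(x)+\gamma\,\mathrm{Unif}$. So $\tilde P_u(x)$ is a distribution, and $\|\tilde P_u(x)-P_u(x)\|_1\le3\gamma$.

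*Transferring the bound.* Theorem 5.3(a) applies to the users $\tilde P_u$. Training and serving one more user involve at most $(N_0+1)TH'$ transitions. By coupling these transitions, replacing $\tilde P_u$ with $P_u$ changes the expected regret of that user by $O(\gamma N_0T^2H'^2)=O(1)$. Thus the conclusion of (a) holds for the true users, and the proof of (b) applies unchanged. Finally, $\log Z\lesssim\iota$ and $N_0\le(r|\mathcal S||\mathcal A|HT)^c$. ∎

## Appendix D: Proof of Theorem 6.1

Write $\mathcal E=\mathcal E(\Lambda)$ and $\kappa_1=12r\kappa$.

**Lemma D.1.** *For $x\notin\mathcal E$, there is a vector $\varepsilon\ge0$ with $\|\varepsilon\|_1\le\kappa_1$ such that:*

*(a) $L(x)\le P(x)+\varepsilon$.*

*(b) $P(y|x)\le(1+2/H)L(y|x)+\varepsilon(y)$ for every stable $y$.*

*(c) The unstable outcomes have $P(x)$-probability at most $15r^2H^2D(x)+\kappa_1$.*

*Proof.* By validity, some $w\in W_t$ proper at $x$ has $\|p_w(x)-P(x)\|_1\le4\kappa$. Write $w-w_0=\sum_j\alpha_j(w_j-w_0)$ with $|\alpha_j|\le1$. Applying $B(x)$ and using properness,
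$$\Big\|P(x)-q_0-\sum_j\alpha_j(q_j-q_0)\Big\|_1\le8\kappa+4r\kappa\le\kappa_1 .$$
So $|P(x)-q_0|\le\sigma+\varepsilon$ for some $\varepsilon$ as in the statement. Parts (a) and (b) follow, since $(2H+1)/(2H-1)\le1+2/H$.

For (c), put $\delta=\sum_j(q_j-q_0)^2/(q_j+q_0)$, so that $\|\delta\|_1\le rD(x)$. At an unstable outcome $q_0<2H\sigma$, and Cauchy–Schwarz gives
$$\sigma^2\le\delta\sum_j(q_j+q_0)\le\delta\,(2rq_0+\sigma)\le5rH\delta\sigma.$$
Hence $P\le q_0+\sigma+\varepsilon\le3H\sigma+\varepsilon\le15rH^2\delta+\varepsilon$ there. Sum over the unstable outcomes. ∎

**Lemma D.2.** *Every policy $\pi$ satisfies $d_L^\pi(\mathcal E)\le HC/J+3H\zeta+2JH^2\kappa_1$.*

*Proof.* For nonnegative measures $\mu,\nu$ on a layer,
$$(\mu L-\nu P)_+\le(\mu-\nu)_+L+\nu(L-P)_+.$$
By Lemma D.1(a), $\|(L(x)-P(x))_+\|_1\le\kappa_1+\mathbf 1\{x\in\mathcal E\}$. Induction over the layers gives, for any policy $\pi'$,
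$$\|(d_L^{\pi'}-d^{\pi'})_+\|_1\le Hd^{\pi'}(\mathcal E)+H^2\kappa_1 .$$
It follows that $m_J\le\max_{1\le j\le J}d^{\pi^j}+f$, where $f\ge0$ has mass at most $\eta=H\zeta+JH^2\kappa_1$. Therefore
$$\|m_J\|_1\le HC+\eta,\qquad m_J(\mathcal E)\le\zeta+\eta.$$

For every $j$, the greedy choice of $\pi^j$ implies $\|(d_L^\pi-m_J)_+\|_1\le\|m_j\|_1-\|m_{j-1}\|_1$. Averaging over $j$ bounds the left side by $\|m_J\|_1/J$. Thus $d_L^\pi(\mathcal E)\le(HC+\eta)/J+\zeta+\eta$, which gives the claim. ∎

**Optimism.** Let $\pi^*$ be an optimal policy and put $\chi(s)=(V^*(s)-V(s))_+\in[0,H]$. Consider $x=(s,\pi^*(s))\notin\mathcal E$. If $Q(x)=H$, then $\chi(s)=0$. Otherwise, validity and Lemma D.1(b),(c) give
$$V^*(s)-V(s)\le\langle P(x),\chi\rangle+4\kappa H-15r^2H^3D(x)\le(1+2/H)\langle L(x),\chi\rangle+3H\kappa_1 .$$
The right side is nonnegative, so it bounds $\chi(s)$ in both cases. For $x\in\mathcal E$ we use $\chi(s)\le H$. Unrolling the recursion and applying Lemma D.2,
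$$V^*(s_1)-V(s_1)\le e^2\big(Hd_L^{\pi^*}(\mathcal E)+3H^2\kappa_1\big)\lesssim H^2\zeta+1/n.\tag{3}$$
The last step uses $H^2C/J\le1/n$ and $JH^3\kappa_1\le1/n$.

**The value of the optimistic policy.** Write $d=d^{\pi^0}$, and let
$$g(x)=\big(Q(x)-R(x)-\langle P(x),V\rangle\big)_+,\qquad\Gamma=\sum_xd(x)g(x).$$
Telescoping along $\pi^0$ gives $V(s_1)-V^{\pi^0}\le\Gamma$.

Put $\omega(x)=D^*(x)+1/n$, and let $\mathrm{Var}(x)$ be the variance of $V$ under $P(x)$. For $x\notin\mathcal E$ we have $D(x)\le\omega(x)$. By Fact A.1(a), every $q\in\mathcal C(x)$ then satisfies $\Delta(q,P(x))\le4D(x)+16\kappa\le5\omega(x)$. Fact A.1(b), with $f=V-\langle P(x),V\rangle$, yields
$$g(x)\lesssim\sqrt{\omega(x)\mathrm{Var}(x)}+r^2H^3\omega(x)\qquad(x\notin\mathcal E).$$
On $\mathcal E$ we use $g\le H$.

Since $V$ vanishes on the last layer, shifting the second moments by one layer gives
$$\sum_xd(x)\mathrm{Var}(x)\le\sum_xd(x)\big(Q(x)^2-\langle P(x),V\rangle^2\big)\le2H\sum_xd(x)\big(R(x)+g(x)\big)\le2H(H+\Gamma).$$
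By Cauchy–Schwarz, $\Gamma\lesssim\sqrt{\Omega H(H+\Gamma)}+r^2H^3\Omega+H\zeta$. Solving this inequality gives
$$\Gamma\lesssim H\sqrt\Omega+r^2H^3\Omega+H\zeta.$$
Together with (3), this proves Theorem 6.1. ∎

## Appendix E: Proof of Theorem 7.1

Fix $h,B,B'$. The matrix $F(x)$ is positive semidefinite, has nonnegative entries, and has row sums one. Hence $\|F(x)\|\le1$. By Cauchy–Schwarz, for every $v\in\mathbb R^{2r}$,
$$\|U(x)v\|_1^2\le2r\,v^\top F(x)v.\tag{4}$$
If $P(x)=U(x)v$, then $\mathbb E_{y\sim P(x)}z(x,y)=F(x)v$.

Let $\mathcal G$ be generated by the user, the history, and the layer $h$ inputs of both replays. Given $\mathcal G$, the matrices $G_a$ and the function $M(\cdot)$ are fixed. The replays are not adaptive, so their layer $h$ outcomes are conditionally independent with laws $P(x_i^a)$. The two probes are conditionally independent of these outcomes and of each other, and they have the same law.

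**Lemma E.1.** *Suppose $P(x)=U(x)v$ on $\mathcal X_h$, with $\|v\|\le b$. Put $\bar m=\mathbb E[M(x^1)v\mid\mathcal G]$. Then*
$$|Y_h(B,B')|\le n^4/\lambda,\qquad\big|\mathbb E[Y_h(B,B')\mid\mathcal G]-\|\bar m\|^2\big|\le3n^2b^2\sqrt\lambda .$$
*The first bound holds without the assumption on $P$.*

*Proof.* Taking $w=0$ in (1) gives $M(x)\preceq A+F(x)$. So $\|M(x)\|\le n$. With $\tilde G=G_a+F(x)$, the definition of $\mathcal I$ also gives $M(x)\preceq n\tilde G$. Therefore
$$\|M\tilde G^{-1}\|\le\|M^{1/2}\|\,\|M^{1/2}\tilde G^{-1/2}\|\,\|\tilde G^{-1/2}\|\le n/\sqrt\lambda .$$
Since $\|z\|\le1$, we get $\|\xi_a\|\le n^2/\sqrt\lambda$. This proves the first bound.

Given $\mathcal G$ and $x^a=x$, the sum of the vectors $z$ in $\xi_a$ has mean $(\tilde G-\lambda I)v$. So $\xi_a$ has conditional mean $Mv-\lambda M\tilde G^{-1}v$. Averaging over $x^a$,
$$\big\|\mathbb E[\xi_a\mid\mathcal G]-\bar m\big\|\le nb\sqrt\lambda.$$
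The vectors $\xi_1,\xi_2$ are independent given $\mathcal G$, and $\|\bar m\|\le nb$. The second bound follows. ∎

**Lemma E.2.** *With probability at least $1-2\lambda$, only $O(r\log Z)$ indices $i<t$ lie outside $\mathcal I$. The implied constant does not depend on $c_0$.*

*Proof.* Fix $a$. Replays do not affect the history, so we may imagine that episode $i$ of the replay is generated alongside episode $i$ of the history. Let
$$G^{(i)}=\lambda I+\sum_{j<i}F(x_j^a)\preceq G_a,\qquad I_i=\mathbf 1\{F(x_i)\not\preceq G^{(i)}\},\qquad I_i'=\mathbf 1\{F(x_i^a)\not\preceq G^{(i)}\}.$$
Whenever $I_i'=1$, the determinant of $G^{(i)}$ at least doubles at the next step. Hence $2^{\sum_iI_i'}\le(1+n/\lambda)^{2r}$.

Given the user, the past and the $i$-th policy, $I_i$ and $I_i'$ are independent with a common mean $p$. So $(3/2)^{I_i}2^{-I_i'}$ has conditional mean $(1+p/2)(1-p/2)\le1$. By Markov's inequality, with probability at least $1-\lambda$,
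$$(3/2)^{\sum_iI_i}\le(1+n/\lambda)^{2r}/\lambda.$$
Every index outside $\mathcal I$ has $I_i=1$ for at least one of the two replays. ∎

**The good event.** Let $\Psi(\Lambda)$ be the population value of $\hat\Psi(\Lambda)$. We claim that, with probability at least $1-Z^{-7}$:

1. Every average of $Y_h(B,B')$ is within $\tau$ of its mean.
2. Every set $\Lambda$ of at most $\ell+1$ bases has $|\hat\Psi(\Lambda)-\Psi(\Lambda)|\le H/\ell$.

We have $|Y_h|\le Z^{132}$, and the summands of $\hat\Psi$ lie in $[0,2H]$. Hoeffding's inequality therefore bounds the failure probability by
$$2H|\mathcal B|^2e^{-N_1/(2Z^{388})}+2(2|\mathcal B|)^{\ell+1}e^{-N_1/(2\ell^2)}\le Z^{-7}.$$
Assume this event from now on. All probabilities below refer to a new user, whom we also imagine to be replayed and probed.

**The true basis is accepted.** Take $B=B^*$, any $B'$, and $v=(w_h^*,0)$. By (1), $v^\top M(x)v\le\lambda b^2$. So $\|M(x)v\|^2\le n\lambda b^2$ for all $x$. Lemma E.1 gives
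$$\mathbb EY_h(B^*,B')\le4n^2b^2\sqrt\lambda\le\tau.$$
The empirical average is then at most $2\tau$.

**Accepted bases are valid on probes.** Let $B$ be accepted. Take $B'=B^*$ and $v=(0,w_h^*)$. Then $\mathbb EY_h(B,B^*)\le3\tau$, and Lemma E.1 gives $\mathbb E\|\bar m\|^2\le4\tau$. Therefore
$$\mathbb E\,v^\top M(x^1)v=\mathbb E\langle v,\bar m\rangle\le2b\sqrt\tau .$$
By Markov's inequality, $v^\top M(x^1)v\le\kappa^2/(2r)$ except with probability $4rbZ^{-21}$. Suppose that this bound holds, together with the events of Lemmas A.2 and E.2.

The minimizer in (1) then has norm at most $\lambda^{-1/2}$. By (4), it reproduces $P$ within $\ell_1$ error $\kappa$ at $x^1$ and at every $x_i$ with $i\in\mathcal I$. Round it toward zero to get $w\in W$. At all these inputs, $w$ is proper and $\|p_w-P\|_1\le4\kappa$.

Each of the remaining $O(r\log Z)$ inputs of the history has error at most $2$. So $\sum_{i<t}\|P(x_i)-p_w(x_i)\|_1\lesssim r\log Z$. For $c_0$ large enough, Lemma A.2 gives $\max_{w'}\rho(w,w')\le\beta$. Thus $w\in W_t$, and $B$ is valid at $x^1$. At each layer we conclude that
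$$\Pr[B\text{ is not valid at }x^1]\le4rbZ^{-21}+3\lambda\le Z^{-20}.\tag{5}$$

**The list is as narrow as the true basis.** Adding $B^*$ to a set $\Lambda'$ decreases $\hat\Psi$ by the empirical mean of the sum of $(D^{\Lambda'}-D^*)_+$ along the probe. This quantity can only shrink as $\Lambda'$ grows. Since $B^*$ is accepted, its value at the final list $\Lambda$ is at most the decrease achieved at each of the $\ell$ greedy steps. These decreases sum to at most $2H$.

Writing $x_h^1$ for the input of the first probe at layer $h$, the good event gives
$$\mathbb E\sum_h\big(D^\Lambda(x_h^1)-D^*(x_h^1)\big)_+=\Psi(\Lambda)-\Psi(\Lambda\cup\{B^*\})\le4H/\ell .$$
By Markov's inequality, the expected number of layers with $D^\Lambda>D^*+1/n$ is at most $4Hn/\ell$. Summing (5) over the layers and the at most $\ell$ members of $\Lambda$,
$$\mathbb E\,d^\pi(\mathcal E(\Lambda))\le H\ell Z^{-20}+4Hn/\ell\le Z^{-9}.\qquad∎$$

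## Appendix F: Proof of Theorem 5.5

Let $k=\lfloor\sqrt T/\log_2T\rfloor\ge2$, $q=2\log_2T$ and $m=kq\le2\sqrt T$. Identify $\{0,1\}^m$ with the field of $2^m$ elements. Let $\Phi$ be the set of polynomials of degree less than $k$ over this field, so that $\log_2|\Phi|=km\le2T$. Let $a_\phi(s)$ be the first $q$ bits of $\phi(s)$. For uniform $\phi$, the values $a_\phi(s)$ at any $k$ distinct points are independent and uniform on a set of size $T^2$.

The users in $\mathcal M_\phi$ are indexed by $w\in\{0,1\}^m$. The first step leads to a uniform context $s\in\{0,1\}^m$. At the second step, an action $(a,o)\in\{0,1\}^q\times\{0,1\}$ leads to a winning or a losing state:

- If $a\ne a_\phi(s)$, it wins with probability $1/2$.
- If $a=a_\phi(s)$, which we call a *hit*, it wins exactly when $o=\langle w,s\rangle\bmod2$.

The third step pays $1$ in the winning state. The first and third steps have a single action. The optimal value is $1$, and Assumption 2.3 holds with $C=2T^2$.

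(a) A learner that knows $\phi$ always hits, and each outcome reveals $\langle w,s\rangle\bmod 2$. It can lose only when $s$ is outside the $\mathbb F_2$-span of the earlier contexts. This happens at most $m$ times.

(b) Draw $\phi$ and the users' vectors independently and uniformly. Compare this with a null experiment in which $\phi$ is still drawn, but every action wins with probability $1/2$. Call a user *revealing* if

1. some nonempty set of at most $k$ of its episodes has contexts summing to zero, or
2. it has at least $k$ hits.

In the null experiment, the first event has probability at most $T^k2^{-m}=T^{-k}$. Outside that event the user's contexts are distinct. Since $\phi$ is independent of the null transcript, the second event then has probability at most $T^kT^{-2k}=T^{-k}$.

If a user is not revealing, the contexts of its hits are linearly independent, so their parities with a uniform $w$ are independent fair bits. Hence every pair of $\phi$ and a transcript with no revealing user has the same probability in both experiments.

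The total variation distance between the experiments is therefore at most $2NT^{-k}$. This is at most $1/4$, because $T^k\ge2^{\sqrt T}/T$. The expected fraction of winning episodes is $1/2$ in the null experiment, so it is at most $3/4$ in the real one. The expected regret is at least $NT/4$ on average over the draw, and hence for some choice of $\phi$ and users. ∎
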